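# Strategyproof Dichotomous Affiliate Matching: Circular Priorities and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dichotomous Affiliate Stable Matching (DASM) Problem of Knittel, Dooley and Dickerson, an employer values its own matches and, with weight $\lambda$, the matches of its affiliated applicants. It may therefore feign interest in an affiliate's rival, just to take that rival off the market. We ask whether a stable mechanism can remove such incentives. We consider $0<\lambda\le1$ and deterministic mechanisms that match only mutually acceptable pairs, and prove four results. (1) Seating the employers on a circle and matching greedily by clockwise distance gives a maximal matching in which no employer's report affects the outside matches of its own affiliates. If no employer values hiring an affiliate above hiring an approved outsider, this mechanism is stable and strategyproof for both sides. (2) A polynomial-time refinement is stable on every instance. It is strategyproof for both sides if each employer's capacity and its values for hiring its own affiliates are public. (3) In one-to-one markets with no internal hiring and at least three employers, each with an affiliate, deferred acceptance with fixed tie-breaking is strategyproof exactly when the tie-breaking comes from a circle. (4) If the public data in (2) become private and $\lambda<1$, no stable mechanism is strategyproof.

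## 1 Introduction

A centralized matching market knows only what its participants tell it. The algorithm of Gale and Shapley [1962] finds a matching that is stable for the reported preferences, but no stable mechanism makes truthful ranking a dominant strategy for everyone [Roth, 1982], and institutions may also gain by misreporting capacities [Sönmez, 1997]. Approval preferences offer a way out. When both sides are dichotomous, stability, efficiency and strategyproofness are compatible in one-to-one markets [Bogomolnaia and Moulin, 2004]. Aziz et al. [2025] extend such guarantees to institutions that rank all applicants strictly. In these models, agents care only about their own partners.

Universities also care where their graduates go. Dooley and Dickerson [2020] introduced affiliate matching to model this, and noticed strategic behavior among survey participants who played employers. Knittel et al. [2022] defined the dichotomous version, DASM, and gave an algorithm, SmartPriorityMatch, that always finds a stable matching. We know of no incentive theorem for either model.

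Affiliations create a manipulation of their own. Suppose university $k$ has one interview slot and approves two students, $x$ from university $e$ and $w$ from university $g$. Each student has time for one interview, and the mechanism would give the slot to $x$. If $g$ has a spare slot, it can pretend to want $x$. Should it get $x$, then $k$ interviews $g$'s student. In larger markets the same effect can travel along a long chain of displaced candidates. *Can a stable mechanism stop employers from using their own slots to steer their affiliates' outcomes?*

This question resembles impartial selection, where an agent's report must not affect whether it is selected [Alon et al., 2011; Holzman and Moulin, 2013]. A standard tool there is to partition the agents and ignore some relations between them. Partitions are also used in peer review [Xu et al., 2019] and in kidney exchange between hospitals [Ashlagi et al., 2015]. A stable mechanism, however, cannot ignore any acceptable pair. Work on truthful matching without money, from Dughmi and Ghosh [2010] to Cembrano et al. [2026], lets agents hide edges that they themselves value. Here an employer can also invent edges, and it values edges reported by other employers.

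Our solution examines every pair, in a circular order. Sweeping the wrapped diagonals of a matrix is a known way to compute maximal matchings in switching hardware [Tamir and Chi, 1993]. We show that the sweep has an incentive property when each employer is aligned with its own affiliates. We then characterize the priorities with this property, in the spirit of Ergin's [2002] characterization of efficient deferred acceptance. His priorities must be acyclic, whereas ours must be circular.

**Our contributions.** All mechanisms below are deterministic and use only mutually acceptable pairs, and $0<\lambda\le 1$.

- We give a quadratic-time mechanism, RoundTable, that outputs a maximal matching and gives no employer any influence over its affiliates' outside matches. It is stable and strategyproof for all agents if no employer values an internal hire above an approved outside hire. This covers all markets without internal hiring (§3.1).
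- We refine it to SmartRoundTable, which is stable and strategyproof for applicants on every instance. An employer can gain only by a lie that changes its capacity or its values for internal hires (§3.2).
- We show that only circular tie-breaking makes deferred acceptance strategyproof, in one-to-one markets without internal hiring that have at least three employers, each with an affiliate. Our mechanisms make at least half the maximum number of matches, and no strategyproof mechanism guarantees more (§4.1).
- We show that the exception for SmartRoundTable is unavoidable when $\lambda<1$. If employers report capacities and all approvals, no stable mechanism is strategyproof (§4.2).

## 2 Model Definition

We recall the model (§2.1) and stability notion (§2.2) of Knittel et al. [2022], and then add incentives (§2.3).

### 2.1 The DASM Problem

There is a set $A$ of $n$ applicants and a set $E$ of $m$ employers. The affiliate sets $\mathsf{aff}(e)$, some of which may be empty, partition $A$. Applicants outside $\mathsf{aff}(e)$ are *outsiders* to $e$. We call $e$ together with its affiliates *department* $e$.

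Every agent $u$ has an integer capacity $q(u)\ge1$. A matching $\mu$ is a set of applicant-employer pairs that respects the capacities, and $\mu(u)$ is the set of $u$'s partners. Agent $u$ *has room* if $|\mu(u)|<q(u)$ and is *full* otherwise.

Approvals take values in $\{0,1\}$. Applicant $a$ approves employer $e$ if $\mathsf{pr}_a(e)=1$, and $\mathsf{val}_a(\mu)$ counts its approved partners. Employer $e$ approves $a$ for itself if $\mathsf{pr}_e^e(a)=1$. It approves employer $f$ for its affiliate $a$ if $\mathsf{pr}_e^a(f)=1$. Define the *hiring value*

$$h_e(a)=\begin{cases}\mathsf{pr}_e^e(a)&\text{if }a\notin\mathsf{aff}(e),\\ \mathsf{pr}_e^e(a)+\lambda\,\mathsf{pr}_e^a(e)&\text{if }a\in\mathsf{aff}(e).\end{cases}$$

A *placement* of $e$ is a match $(a,f)$ with $a\in\mathsf{aff}(e)$ and $f\ne e$. Let $\mathsf{pl}_e(\mu)$ count the placements of $e$ in $\mu$ that $e$ approves. The weighted valuation of Knittel et al. is then

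$$\mathsf{val}_e(\mu)=\sum_{a\in\mu(e)}h_e(a)+\lambda\,\mathsf{pl}_e(\mu).$$

We fix $\lambda\in(0,1]$, since affiliations play no role at $\lambda=0$.

For an affiliate $a$, we call $h_e(a)\in\{0,\lambda,1,1+\lambda\}$ its *home value*. It is a *favorite* of $e$ if this value is $1+\lambda$. Favorites are the only hires worth more than an approved outsider. A pair $(a,e)$ is *acceptable* if $\mathsf{pr}_a(e)=1$ and $h_e(a)>0$. A matching of acceptable pairs is *maximal* if no acceptable pair can be added to it.

### 2.2 Blocking Tuples and Stability

**Definition 1** (Knittel et al., 2022). A deviation from $\mu$ has two steps. First, at most two agents *cheat* by breaking one match each. Two cheaters must then match with each other, while a lone cheater may form one new match. Second, the other agents may form new matches within their capacities. The agents involved are a **blocking tuple** if the resulting matching $\mu'\neq\mu$ satisfies the following:

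1. every cheater strictly prefers $\mu'$ to $\mu$;
2. every other agent in a new match strictly prefers $\mu'$ to $\mu'$ without that match.

A matching with no blocking tuple is **stable**.

A stable matching of acceptable pairs is maximal. For a sufficient condition, call an acceptable pair $(a,e)\notin\mu$ *open* if $a$ has room.

**Proposition 1.** *A matching $\mu$ of acceptable pairs is stable if every open pair $(a,e)$ satisfies both of the following.*

- **(S1)** *Employer $e$ is full, and $h_e(a')\ge h_e(a)$ for all $a'\in\mu(e)$.*
- **(S2)** *If $a'\in\mu(e)\cap\mathsf{aff}(e)$ and $h_e(a')<h_e(a)+\lambda$, then there is no acceptable pair $(a',f)\notin\mu$ in which $f$ has room.*

The proof is in Appendix A.

### 2.3 Mechanisms and Incentives

The agents, the affiliations and $\lambda$ are public. Unless we say otherwise, each agent reports its approvals and its capacity. A *mechanism* deterministically maps the reports to a matching that respects the reported capacities and uses only pairs that are acceptable under the reports. SmartPriorityMatch has this form once its arbitrary choices are fixed. A mechanism is stable, or maximal, if its output always is with respect to the reports.

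**Definition 2.** A mechanism is **strategyproof** for an agent if, whatever the others report, no misreport gives that agent a higher true valuation than the truth. It is **impartial** if no change in an employer's report changes that employer's set of placements.

An agent that overstates its capacity and receives too many matches may choose which ones to keep. This convention strengthens our positive results, and our negative results do not use it.

## 3 Stability and Strategyproofness at a Round Table

Seat the employers clockwise as $0,\dots,m-1$, independently of the reports, and compute indices modulo $m$. Let $d(i,j)\in\{0,\dots,m-1\}$ be the clockwise distance from $i$ to $j$. Let $[i,j]=\{i,i+1,\dots,j\}$ be the corresponding arc. Proofs for this section are in Appendix B.

### 3.1 Markets Without Favorites in Quadratic Time

**Theorem 1.** *RoundTable runs in $O(nm)$ time. On all instances it is maximal, impartial, and strategyproof for every applicant and for every employer without favorites. If no employer has a favorite, its output is stable.*

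> **Algorithm 1: RoundTable**
>
> 1. In round $d=1,\dots,m-1$, each employer $i$ *visits* $\mathsf{aff}(i+d)$. It scans that set in a fixed order, which may depend on $i$. It takes each acceptable pair whose two agents both have room.
> 2. In a final *home round*, each employer does the same with its own affiliates. It scans them by nonincreasing home value, with ties broken in a fixed order.

Visits in the same round involve different employers and disjoint sets of applicants, so their order does not matter.

Return to the example in §1. If the seating is $k,e,g$, then $k$ reaches $x$ before $g$ does, and $g$'s lie comes too late. If the seating is $k,g,e$, then $g$ does reach $x$ first, but $k$ takes $w$ anyway. Longer chains fail for a similar reason: influence passes only from an arc to a larger arc containing it.

We state this in a form that covers both of our mechanisms. In a *round-table process*, each employer $j$ and each set $\mathsf{aff}(j)$ has a state, which initially depends only on the reports of department $j$. In round $d=1,\dots,m-1$, each visit $(i,j)$ with $j=i+d$ updates the states of $i$ and $\mathsf{aff}(j)$. The update uses only these two states and the reports of departments $i$ and $j$.

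**Lemma 1.** *Just before visit $(i,j)$ of a round-table process, the state of $i$ does not depend on any report from department $j$, and the state of $\mathsf{aff}(j)$ does not depend on any report from department $i$.*

Thus a department controls neither the slots offered to its affiliates nor the candidates available to its employer.

### 3.2 Markets With Favorites

RoundTable can fail when there are favorites. An employer may spend its only slot on an outsider and leave a favorite unmatched. Letting it take favorites greedily at the start does not suffice either, since it may take the only favorite that someone else wants. Knittel et al. overcome this obstacle to stability by reserving capacity and postponing the choice of favorites. We postpone the choice of partners in every visit, so that a visit fixes only a *number* of matches.

Call an employer *supportive* if it approves all its possible placements and each of its home values is $0$ or $1+\lambda$.

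**Theorem 2.** *SmartRoundTable runs in polynomial time. On all instances it is stable and strategyproof for applicants. Moreover:*

1. *An employer's misreport that leaves its capacity and home values unchanged does not change its placements and is not profitable.*
2. *No misreport of any kind is profitable for a supportive employer.*

In particular, if employers' capacities and home values are public, SmartRoundTable is stable and strategyproof for everyone on every DASM instance.

The mechanism uses a capacitated form of the theorem of Mendelsohn and Dulmage [1958]. Consider a bipartite graph with vertex capacities and a linear order on each side. For a set $S$ of vertices on one side, let $\rho(S)$ be the largest number of edges at $S$ in any matching. A matching is *prefix-optimal* if it has $\rho(P)$ edges at every prefix $P$ of either order. For a vertex $v$ with predecessor set $P$, its *margin* is $\rho(P\cup\{v\})-\rho(P)$, computed with the capacity of $v$ made unlimited.

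**Lemma 2.**

1. *A prefix-optimal matching exists and can be found in polynomial time.*
2. *In every such matching, the degree of a vertex is the minimum of its capacity and its margin.*
3. *Suppose the edges and capacities of $v$, and of later vertices on its side, are changed arbitrarily. In a prefix-optimal matching of the new graph, the number of original edges used at $v$ is at most the original margin of $v$.*

For each $j$, let $B_j$ be the graph of acceptable pairs between $\mathsf{aff}(j)$ and $E$, omitting the pairs between $j$ and its non-favorite affiliates. Order its employers as $j,j-1,\dots,j-m+1$. Order its applicants by nonincreasing home value, with ties broken in a fixed order. Applicants have their reported capacities. An employer's capacity in $B_j$ is the *offer* it makes below.

> **Algorithm 2: SmartRoundTable**
>
> 1. In round $d=0,\dots,m-1$, each employer $i$ offers all its unbooked capacity to $B_j$, where $j=i+d$. It *books* the minimum of this offer and its margin in $B_j$.
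> 2. For each $j$, choose a prefix-optimal matching $\mu_j$ of $B_j$, by a fixed rule that sees only $B_j$, its capacities and its two orders.
> 3. Starting from $\bigcup_j\mu_j$, run the home round of RoundTable on the non-favorite affiliates.

A margin in step 1 depends only on offers from earlier rounds, so the algorithm is well defined. By Lemma 2, each employer receives in $\mu_j$ exactly as many matches as it booked there.

## 4 Limits of Strategyproofness

Proofs for this section are in Appendix C.

### 4.1 Only Circular Tie-Breaking Works

The usual way to handle indifferences is to break ties and run deferred acceptance. A *tie-breaking rule* gives each employer $i$ a strict order $\succ_i$ on its outsiders. It gives each applicant $x$ a strict order $\succ_x$ on the employers it is not affiliated with. These orders do not depend on the reports. The rule is *circular* if there is a seating such that, for all distinct employers $i,j,k$ and all $x\in\mathsf{aff}(j)$ and $y\in\mathsf{aff}(k)$,

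$$x\succ_i y\iff d(i,j)<d(i,k),\qquad i\succ_x k\iff d(i,j)<d(k,j).$$

**Theorem 3.** *Suppose $m\ge3$ and every employer has an affiliate. Fix all capacities to $1$ and all home values to $0$. Deferred acceptance on the acceptable pairs, with either side proposing, is strategyproof for employers if and only if its tie-breaking rule is circular. In that case it coincides with RoundTable.*

A common ranking of the applicants is never circular, and neither is a common ranking of the employers. In these markets SmartPriorityMatch reduces to a greedy scan of the acceptable pairs in an arbitrary order. Theorem 3 determines exactly which fixed scan orders make it strategyproof.

Unlike in the model without affiliations, strategyproofness also has a cost in efficiency.

**Proposition 2.** *Both of our mechanisms make at least half as many matches as a largest matching of acceptable pairs. No mechanism that is strategyproof for employers guarantees a larger fraction, or always returns a Pareto efficient matching. This holds even with three employers, unit capacities and zero home values.*

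### 4.2 The Unrestricted Problem

**Theorem 4.** *Let $0<\lambda<1$. There is a market with three employers and five applicants in which no maximal mechanism is strategyproof for employers who report their capacities and all their approvals. In particular, no stable mechanism is.*

The proof first shows that any such mechanism lets an employer claim an affiliate by declaring it a favorite. An employer $g$ can then withhold an affiliate that its competitor $e$ wanted. This forces $e$ to hire its own affiliate, who stops competing with another affiliate of $g$.

## 5 Conclusions & Future Research

An employer that cares about its affiliates has a reason to lie about everybody else's. Circular priorities remove that reason while preserving stability. For $\lambda<1$, some manipulation must remain once capacities and internal hiring values are also private.

Theorem 4 does not cover $\lambda=1$, and its proof uses misreports of both capacities and home values. We leave open the case $\lambda=1$, and the cases in which only one of these two kinds of data is private. All our negative results concern deterministic mechanisms. It would be interesting to know whether a lottery over stable matchings can be strategyproof in expectation on all instances, or can beat the factor $1/2$.

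# Appendix

## A Model Definition Proofs (§2)

**Proof of Proposition 1.** By (S1), $\mu$ is maximal. Suppose it has a blocking tuple.

A cheating applicant loses an approved match and forms at most one, so it cannot gain. Two cheaters would include an applicant, so there is at most one cheater, and it is an employer. A new match between non-cheaters must be acceptable, because both strictly prefer to have it. By maximality there must therefore be a cheater, say $e$, which drops some $a'\in\mu(e)$.

Again by maximality, a new match between non-cheaters must involve $a'$, and it can exist only if $a'$ was full. So there is at most one such match $(a',f)$, and $f$ has room in $\mu$. If $e$ simply takes $a'$ back, nothing changes. Otherwise let $a$ be its new partner, and set $h_e(a)=0$ if there is none. The gain of $e$ is at most

$$h_e(a)-h_e(a')+\lambda I,$$

where $I=1$ if $a'\in\mathsf{aff}(e)$ and a match $(a',f)$ is formed, and $I=0$ otherwise.

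Since $(a',e)$ is acceptable, $h_e(a')\ge\lambda$. A positive gain thus requires $h_e(a)>0$. Applicant $a$ has room and wants the match, so $(a,e)$ is open. By (S1), a positive gain now requires $I=1$ and $h_e(a')<h_e(a)+\lambda$. This contradicts (S2). ∎

## B Mechanism Proofs (§3)

### B.1 RoundTable Proofs

**Proof of Lemma 1.** We prove by induction on $d=d(i,j)$ that, just before visit $(i,j)$:

- the state of $i$ depends only on the departments in $[i,j-1]$;
- the state of $\mathsf{aff}(j)$ depends only on the departments in $[i+1,j]$.

For $d=1$, both states are initial. For $d>1$, the state of $i$ was last updated in visit $(i,j-1)$. By induction, the inputs to that update depend only on

$$[i,j-2]\cup[i+1,j-1]\cup\{i,j-1\}=[i,j-1].$$

Likewise, the state of $\mathsf{aff}(j)$ was last updated in visit $(i+1,j)$, whose inputs depend only on $[i+1,j]$. Since $d\le m-1$, we have $j\notin[i,j-1]$ and $i\notin[i+1,j]$. ∎

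**Proof of Theorem 1.** Each pair is examined once and is taken if possible, so the output is maximal. Skipping empty affiliate sets and bucket-sorting the home values gives time $O(nm)$.

The visits form a round-table process. The state of an employer is its remaining capacity, and the state of $\mathsf{aff}(j)$ lists the remaining capacities of its members. Fix $j$. By Lemma 1, neither of the following depends on any report from department $j$:

- the capacity that each employer $i\ne j$ brings to $\mathsf{aff}(j)$;
- the set $O_j$ of outsiders who approve $j$ and have room when $j$'s visit to them begins.

*Impartiality.* The placements of $j$ are determined by the capacities that the visitors bring, the visitors' approvals, and the reports of $\mathsf{aff}(j)$. None of these depends on $j$'s report.

*Employers.* Let $H_j$ be the set of affiliates who approve $j$ and have room when the home round begins. By impartiality, $j$'s report affects neither $H_j$ nor the placement term of its true valuation. Under every report, its hires lie in $O_j\cup H_j$. If $j$ has no favorites and is truthful, it takes the members of this set with positive value, in nonincreasing order of value, until it is full or they run out. This is optimal.

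*Applicants.* Fix $a\in\mathsf{aff}(j)$. The capacity that $j$ brings to the home round is determined by $O_j$ and $j$'s report, so $a$ cannot affect it. Hence, whatever $a$ reports, the matches of $\mathsf{aff}(j)$ come from one greedy scan of $\mathsf{aff}(j)\times E$, with a fixed order and fixed employer capacities.

If $a$ ends up full when truthful, it cannot gain. Suppose it does not. Run the truthful scan and a lying scan side by side. Let $\delta_v$ be the current number of matches of $v$ in the lying scan minus the number in the truthful scan, and define

$$\Phi=\sum_{i\in E}\max(0,-\delta_i)+\sum_{b\in\mathsf{aff}(j)\setminus\{a\}}\max(0,\delta_b).$$

Only a pair taken in exactly one scan can change $\Phi$. There are four cases.

1. A pair $(b,i)$ with $b\ne a$ is taken only in the lying scan. Then $b$ or $i$ was full in the truthful scan, so beforehand $\delta_b<0$ or $\delta_i<0$. Both numbers now rise by one. If $\delta_b<0$, neither term of $\Phi$ rises. If $\delta_i<0$, the term of $i$ falls by one and that of $b$ rises by at most one. So $\Phi$ does not rise.
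2. Such a pair is taken only in the truthful scan. Then $\delta_b>0$ or $\delta_i>0$, and both fall by one. Symmetrically, $\Phi$ does not rise.
3. A pair $(a,i)$ is taken only in the truthful scan. Then $\Phi$ rises by at most one.
4. A pair $(a,i)$ is taken only in the lying scan. Then $\Phi$ does not rise. If $a$ truly approves $i$, then $i$ was full in the truthful scan, because $a$ had room. In that event $\delta_i<0$, and $\Phi$ falls by one.

Since $\Phi$ starts at zero and is never negative, the lie gains no more approved matches than it loses.

*Stability.* Suppose there are no favorites, and let $(a,e)$ be open. Applicant $a$ always had room, so $e$ was full when this pair was examined. Since $e$ examines its acceptable pairs in nonincreasing order of value, (S1) holds. Any $a'\in\mu(e)\cap\mathsf{aff}(e)$ was hired in the home round, so it had room during all visits. Hence $f$ is full for every acceptable pair $(a',f)\notin\mu$, which gives (S2). Proposition 1 completes the proof. ∎

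### B.2 SmartRoundTable Proofs

**Proof of Lemma 2.** *Part 1.* Give the vertices positive integer weights that strictly decrease along each order. Give each edge the sum of the weights of its ends. Let $M$ be a maximum-weight matching, which can be computed by minimum-cost flow.

Suppose another matching $M'$ has more edges at a prefix $P$. Direct the edges of $M'\setminus M$ away from $P$'s side and those of $M\setminus M'$ toward it. The net outflow of $P$ is positive. By flow decomposition, some directed path leads from a vertex $u\in P$ with positive net outflow to a vertex $v\notin P$ with negative net outflow. Vertex $u$ has room in $M$.

Switch $M$ along this path. If $v$ is on the opposite side, it also has room in $M$, and both $u$ and $v$ gain an edge. If $v$ is on the same side, then $u$ gains an edge and the later vertex $v$ loses one. All other degrees are unchanged. In both cases the weight increases, a contradiction.

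*Part 2.* Let $P$ be the predecessor set of $v$. The degree of $v$ is $\rho(P\cup\{v\})-\rho(P)$, which is at most its capacity and at most its margin. For the reverse inequality, take a prefix-optimal matching with $v$'s capacity unlimited, and delete edges at $v$ until its capacity is respected.

*Part 3.* The change does not affect $\rho(P)$, so the new matching has $\rho(P)$ edges at $P$. These edges, together with the original edges it uses at $v$, form a matching of the original graph with $v$'s capacity unlimited. The bound follows from the definition of the margin. ∎

**Proof of Theorem 2.** The running time is polynomial by Lemma 2.

Treat round $0$ as initialization. The other rounds form a round-table process. The state of an employer is its unbooked capacity. The state of $\mathsf{aff}(j)$ is the part of $B_j$, with capacities, belonging to the employers that have made offers so far. Lemma 1 gives two facts.

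- **(F1)** The offers of other employers to $B_j$ do not depend on any report from department $j$.
- **(F2)** For $l\ne j$, the part of $B_l$ that precedes employer $j$, with its capacities, does not depend on any report from department $j$.

Let $F_j$ be the set of favorites of $j$ who approve $j$. Let $D_j$ be the sum of $j$'s margins in the graphs $B_l$ with $l\ne j$. By (F2), department $j$ affects $D_j$ only through $j$'s approvals of outsiders. Employer $j$ books

$$t_j=\min(q(j),|F_j|)\ \text{ favorites}\qquad\text{and}\qquad\min(q(j)-t_j,\,D_j)\ \text{ outsiders}.\tag{1}$$

*Stability.* Each $\mu_j$ is a maximum matching of $B_j$. An employer that is full in $\mu_j$ has booked its entire offer, so it is full in the output $\mu$. Let $(a,e)$ be open, with $a\in\mathsf{aff}(j)$.

Suppose first that $(a,e)$ is an edge of $B_j$. Since $a$ has room and $\mu_j$ is maximum, $e$ booked its entire offer to $B_j$. So $e$ is full and hires nobody in the home round, and all its hires have value at least $1$. If $a$ is a favorite of $e$, this offer was made in round $0$, so all of $e$'s hires are favorites. This proves (S1).

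For (S2), any $a'\in\mu(e)\cap\mathsf{aff}(e)$ is a favorite. The inequality $h_e(a')<h_e(a)+\lambda$ then forces $a$ to be a favorite of $e$ too, so $j=e$. If $(a',f)\notin\mu$ were acceptable and $f$ had room, then $a,e,a',f$ would be an augmenting path for $\mu_j$. This is impossible.

Suppose instead that $(a,e)$ is not an edge of $B_j$. Then $j=e$ and $a$ is not a favorite. Employer $e$ was full on reaching $a$ in the home round, and all its earlier hires have value at least $h_e(a)$. This proves (S1). An affiliate $a'$ as in (S2) has value below $1+\lambda$, so it was hired in the home round and has room in $\mu_j$. A pair $(a',f)$ violating (S2) could then be added to $\mu_j$, which is again impossible.

*Applicants.* Fix $a\in\mathsf{aff}(j)$. Its report affects neither the orders on $B_j$ nor, by (F1), the offers to $B_j$. Let $U$ be its margin when it is truthful. By Lemma 2, the truth gives it $\min(q(a),U)$ matches in $\mu_j$, and no report gives it more than $U$ approved matches there.

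Set $s=1$ if $a$ is not a favorite, the pair $(a,j)$ is truly acceptable, and $j$ has room on reaching $a$ in the home round. Otherwise set $s=0$. We claim that $s$ does not depend on $a$'s report. Only a non-favorite needs checking. Its report affects neither $F_j$ nor $D_j$, so by (1) it does not affect the capacity that $j$ brings to the home round. By part 2 of Lemma 2, it does not affect the degrees of its predecessors in $\mu_j$. Only predecessors are scanned before it in the home round, which proves the claim.

The truth therefore gives $a$ value $\min(q(a),U+s)$, and no report gives more.

*Employers.* Fix $j$, and let $F_j,t_j,D_j,B_j,\mu_j$ refer to its truthful report. By (F2) and part 3 of Lemma 2, no report gives $j$ more than $D_j$ truly approved outsiders.

For statement 1, suppose $j$ keeps its capacity and home values. By (F1), the graph $B_j$, its capacities and its orders are unchanged, and hence so is $\mu_j$. This fixes $j$'s placements and its $t_j$ favorite hires. It also fixes the set $H_j$ of non-favorite affiliates who approve $j$ and have room before the home round. The other $q(j)-t_j$ slots can earn value only from at most $D_j$ outsiders, worth $1$ each, and from members of $H_j$, worth at most $1$ each. By (1), the truth takes as many such outsiders as possible and then the best members of $H_j$. This is optimal.

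For statement 2, suppose $j$ is supportive. Its valuation is $X+\lambda Y$, where $X$ counts its hires of positive value and $Y$ counts its placements and favorite hires. By (1), the truth gives

$$X=\min(q(j),|F_j|+D_j),\qquad Y=|\mu_j|.$$

No report gives a larger $X$. Under any report, after $j$ discards any excess hires, the matches counted by $Y$ form a matching of the truthful graph $B_j$, by (F1). Since $\mu_j$ is maximum, no report gives a larger $Y$ either. ∎

## C Proofs of the Limits (§4)

**Proof of Theorem 3.** *Sufficiency.* Given a circular rule, run RoundTable with each employer $i$ scanning each affiliate set in the order $\succ_i$. Every agent's pairs are then examined in its tie-breaking order. The two agents in the first acceptable pair rank each other first among their acceptable partners. So this pair belongs to every matching that is stable in the sense of Gale and Shapley for the tie-breaking orders. Remove the two agents and repeat. It follows that there is exactly one such matching, namely the output of RoundTable. Theorem 1 now applies.

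*Necessity.* Suppose the mechanism is strategyproof for employers. Let applicants approve all employers, and let employers approve all their possible placements. We first show that, for distinct $i,j,k$,

$$x\in\mathsf{aff}(j),\quad y\in\mathsf{aff}(k),\quad x\succ_i y\qquad\Longrightarrow\qquad i\succ_x k.\tag{2}$$

Let $i$ approve exactly $x$ and $y$, and let all other employers approve nobody. The outcome is $\{(x,i)\}$. If $k\succ_x i$, then $k$ can falsely approve $x$. The outcome becomes $\{(x,k),(y,i)\}$, and $k$ gains $\lambda$. This proves (2).

Now choose affiliates $a_i,a_j,a_k$ of distinct employers $i,j,k$. Let each of the three employers pick the one it ranks higher among the other two employers' chosen affiliates. If $i$ and $k$ both picked $a_j$, then (2) would give both $i\succ_{a_j}k$ and $k\succ_{a_j}i$. By symmetry, all three picks are distinct. They form a permutation of three elements with no fixed point, which is a cycle. Hence

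$$a_j\succ_i a_k\iff a_k\succ_j a_i\iff a_i\succ_k a_j.$$

The first statement does not involve $a_i$, the second does not involve $a_j$, and the third does not involve $a_k$. Their common truth value is therefore independent of the affiliates chosen. Write $\langle i,j,k\rangle$ when they hold, that is, when $i$ ranks all of $\mathsf{aff}(j)$ above all of $\mathsf{aff}(k)$. This relation is invariant under rotation, and exactly one of $\langle i,j,k\rangle$ and $\langle i,k,j\rangle$ holds.

Call any employer $0$, and number the others $1,\dots,m-1$ in the order in which $0$ ranks their affiliate sets. Then $\langle0,i,j\rangle$ holds for $0<i<j$. For $0<i<j<k$, rotation gives $\langle j,k,0\rangle$ and $\langle j,0,i\rangle$. Transitivity of $\succ_j$ gives $\langle j,k,i\rangle$, and hence $\langle i,j,k\rangle$.

So $\langle i,j,k\rangle$ holds exactly when $i,j,k$ are in clockwise order. This is the circularity condition for employers. Finally, if $d(i,j)<d(k,j)$, then $i,j,k$ are in clockwise order, and (2) gives $i\succ_x k$ for every $x\in\mathsf{aff}(j)$. This is the condition for applicants. ∎

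**Proof of Proposition 2.** The guarantee is the standard one for maximal matchings. Let $\mu$ be maximal and let $\mu^*$ be largest. Every pair in $\mu^*\setminus\mu$ contains an agent that is full in $\mu$. Such an agent lies in at least as many pairs of $\mu\setminus\mu^*$ as of $\mu^*\setminus\mu$. Thus $|\mu^*\setminus\mu|\le2|\mu\setminus\mu^*|$, and so $|\mu^*|\le2|\mu|$.

For the upper bound, take employers $e,g,k$ and applicants $x\in\mathsf{aff}(e)$ and $w\in\mathsf{aff}(g)$. Applicants approve everyone, and all placements are approved. Let $k$ approve $x$ and $w$, while $e$ and $g$ approve nobody. Some applicant is unmatched, say $w$.

Now change $g$'s report so that it approves $x$. Applicant $w$ must remain unmatched, or else $g$ would gain from this report in the first instance. So the mechanism makes at most one match in the second instance. There, $\{(x,g),(w,k)\}$ has two acceptable pairs and Pareto dominates the output. ∎

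We now turn to Theorem 4. The employers are $e,g,k$, with

$$\mathsf{aff}(e)=\{x,y\},\qquad\mathsf{aff}(g)=\{w,z\},\qquad\mathsf{aff}(k)=\{b\}.$$

Every applicant has capacity $1$ and approves every employer. We write an employer's type as

$$(\text{capacity};\ \text{positive hiring values};\ \text{approved placements}).$$

Assume that a maximal mechanism is strategyproof for employers.

**Lemma 3.** *Let $i\ne j$ be employers, with $u\in\mathsf{aff}(i)$ and $v\in\mathsf{aff}(j)$. Fix reports for $j$ and the third employer such that both have hiring value $0$ for $v$, and the third employer has hiring value $0$ for $u$.*

1. *If $i$ reports $(1;\ u\mapsto1+\lambda,\ v\mapsto1;\ \emptyset)$, it hires $u$.*
2. *If $i$ reports $(2;\ u\mapsto1+\lambda,\ v\mapsto1;\ \emptyset)$, it hires $u$ and $v$.*

**Proof.** *Part 1.* Temporarily replace $j$'s report by $\theta=(1;\ \text{none};\ \{(v,i)\})$. Then $(u,i)$ is the only acceptable pair containing $u$. If $i$ reported a positive value for $u$ alone, maximality would give it $u$, worth $1+\lambda$. By strategyproofness, $i$ also gets $u$ with the stated report. It therefore does not hire $v$, so an employer $j$ of true type $\theta$ gets value $0$.

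By strategyproofness for type $\theta$, employer $i$ still does not hire $v$ when $j$ returns to its original report. Nobody else wants $v$, so $v$ is unmatched. Maximality implies that $i$ is full, so it hires $u$.

*Part 2.* An employer of this type can obtain $1+\lambda$ by making the report in part 1. Without $u$, it gets at most $1$. So it hires $u$ when truthful, and by maximality it also hires $v$. ∎

**Proof of Theorem 4.** In each step, $k$ reports $(1;\ x\mapsto1,\ w\mapsto1;\ \emptyset)$. We use four types:

| Type | Capacity | Positive hiring values | Approved placements |
|---|---|---|---|
| $\sigma_e$ | 2 | $z\mapsto1$ | $(x,k)$ |
| $\sigma_g$ | 2 | $y\mapsto1$ | $(w,k)$ |
| $\tau_e$ | 1 | $z\mapsto1,\ x\mapsto1$ | $(x,k)$ |
| $\tau_g$ | 2 | $z\mapsto1+\lambda,\ y\mapsto1$ | none |

The home value $1$ in $\tau_e$ comes from $\mathsf{pr}_e^e(x)=1$ and $\mathsf{pr}_e^x(e)=0$.

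*Step 1: reports $(\sigma_e,\sigma_g)$.* By maximality, $e$ hires $z$, $g$ hires $y$, and $k$ hires $x$ or $w$. The market and these reports are symmetric under the exchange $e\leftrightarrow g$, $x\leftrightarrow w$, $y\leftrightarrow z$. After renaming, we may assume that $k$ hires $x$.

*Step 2: reports $(\tau_e,\sigma_g)$.* By reporting $\sigma_e$, an employer of type $\tau_e$ would hire only $z$ and place $x$ at $k$. This respects its true capacity and is worth $1+\lambda$. Its truthful outcome must be as good, which is possible only if $k$ hires $x$. So $k$ does not hire $w$, and $g$, of type $\sigma_g$, has value at most $1$.

*Step 3: reports $(\tau_e,\tau_g)$.* Apply part 2 of Lemma 3 with $(i,j,u,v)=(g,e,z,y)$. It shows that $g$ hires $z$ and $y$.

Next apply part 1 with $(i,j,u,v)=(e,k,x,b)$. It shows that $e$ has a report with which it hires $x$, worth $1$ to type $\tau_e$. So its truthful value is at least $1$. Without a hire it would get at most $\lambda<1$. Since $z$ is taken, $e$ hires $x$. By maximality, $k$ hires $w$.

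The outcome of Step 3 gives $g$ two hires, including $y$, and the placement $(w,k)$. It is worth $1+\lambda$ to type $\sigma_g$. Hence, in Step 2, employer $g$ gains by reporting $\tau_g$, which contradicts strategyproofness. ∎
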